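# Holographic Reduced Representations of Random Trees: A Threshold at Five Roles

Claude

*Autonomous unpublished manuscript*

## Abstract

Circular convolution is commutative. A holographic reduced representation (HRR) therefore records how often each role occurs on the path to a constituent, but not the order of the roles. This paper determines how much of a large random structure survives the loss. The structures are branching-process trees conditioned to have $N$ nodes. They are built from a fixed inventory of frames, each with at least two roles, and have distinct atoms at their leaves. The test is to say which two of three random atoms are grouped together.

The order of the least possible error depends only on the total number of role vectors. With four or fewer, the error is bounded away from zero, whatever the dimension, the vectors and the decoder. With five, six, seven, and eight or more, it is of order $1/\ln N$, $N^{-1/4}$, $N^{-1/2}\ln N$ and $N^{-1/2}$ respectively. Recovering the entire structure takes far more roles. With $F$ equally likely frames, each having two roles of its own, the best probability of success is $\exp(-N/(16F^2))+o(1)$.

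## I Introduction

Plate [13] introduced HRRs as a way of holding nested frames in a vector of fixed width. Each filler is convolved with a role vector, the results are added to a frame label, and the sum can serve as a filler in another frame.

Two things can go wrong when such a vector is decoded. One is crosstalk between the terms of the sum, which can be reduced by raising the dimension. The other is that different structures can have exactly the same representation, and no increase in dimension helps with this. Plate noticed the second problem [13, Section V.E]. He gave the smallest example, recommended giving each frame its own role vectors, and left open whether the remaining ambiguity matters.

A large structure over a fixed inventory can be expected to contain many copies of Plate's example. That alone might do little harm, since a reduced description is useful if it shows the overall organization of a structure. In this paper I ask whether the overall organization survives. Do the ambiguities stay local, or can they carry a constituent from one major part of a structure to another?

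For random structures in which every frame has at least two roles and all atoms are distinct, the answer has a threshold. The grouping of three randomly chosen atoms can be recovered with probability tending to one if and only if the inventory has at least five role vectors. It makes no difference how the roles are divided or shared among the frames. I find the least possible error, up to constant factors, for every number of roles.

The ambiguity and earlier work are reviewed in Section II. In Section III I define the random structures and describe a decoder. The threshold is stated in Section IV, and the recovery of entire structures is treated in Section V. The scope of the results is discussed in Section VI. The proofs of the two theorems are in the appendices.

## II Commutativity and nested frames

### II.A Structures and their traces

An *inventory* consists of $F$ frames and $R$ roles. Frame $f$ has a set of $k_f\ge2$ roles, and I write $i\in f$ when role $i$ is one of them. Frames may share roles, and every role belongs to some frame.

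A *structure* $T$ is a finite tree whose nodes are words in the roles. The root is the empty word. A node $x$ holds either a frame $f$, in which case its children are the words $xi$ with $i\in f$, or an atom, in which case it is a leaf. The atoms are distinct and are named $1,\dots,\ell$. I write $|x|$ for the depth of $x$, and $x\wedge y$ for the deepest common ancestor of $x$ and $y$. A node counts as one of its own ancestors.

Each role, frame and atom has a vector in $\mathbb R^n$. The trace of an atom is its vector. The trace of a frame $f$ whose fillers have traces $\tilde{\mathbf h}_i$ is $\tilde{\mathbf f}+\sum_{i\in f}\tilde{\mathbf r}_i\circledast\tilde{\mathbf h}_i$. Expanding gives

$$\tilde{\mathbf h}(T)=\sum_{x\in T}\tilde{\mathbf c}_x\circledast\tilde{\mathbf r}_1^{\alpha_1(x)}\circledast\cdots\circledast\tilde{\mathbf r}_R^{\alpha_R(x)},\tag{1}$$

where $\tilde{\mathbf c}_x$ is the vector of the frame or atom held at $x$, and $\alpha_i(x)$ is the number of times role $i$ occurs in $x$. I call $\alpha(x)=(\alpha_1(x),\dots,\alpha_R(x))$ the *address* of $x$.

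The *profile* of $T$ lists, for each address, the atoms and the number of copies of each frame held there. By Equation 1, the trace depends on $T$ only through its profile.

### II.B An example of ambiguity

Suppose a frame **cause** has roles **agt** and **obj**. In

$$\mathbf{cause}(\mathbf{cause}(a,b),\ \mathbf{cause}(c,d))$$

both $b$ and $c$ are convolved with $\mathbf{agt}\circledast\mathbf{obj}$, so they can be exchanged without altering the trace. This is Plate's example. I call a node a *knot* if it and its two children hold the same two-role frame.

More generally, the subtrees at any two nodes with the same address can be exchanged without altering the profile. The nodes can be very distant cousins, and exchanges of this kind are the ones that threaten the overall organization.

### II.C Earlier work

A common response to the ambiguity is to change the binding operation. Plate suggested permuted convolutions and matrix products. Gallant and Okaywe [7] and Yeung, Zou and Imani [14] develop non-commutative schemes. Studies of capacity and decoding, e.g., [5, 9, 12], are mainly concerned with crosstalk. I know of no earlier analysis of how much large-scale structure the commutative code retains.

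The closest mathematical result is due to Barlow and Perkins [3]. They showed that the ancestral paths of $d$-dimensional super-Brownian motion can be recovered from the process when $d>4$. They outlined a proof that this fails for $d\le3$, and their paper leaves $d=4$ unresolved. The addresses in a random structure form a branching random walk with $d=R-1$, so the question here is a discrete relative of theirs. Theorem 1 concerns finite trees and exact counts. It includes the critical case, and it gives matching upper and lower bounds on the error in every dimension. I make no claim about the continuous process.

Several of the tools are borrowed. The estimates for conditioned trees are standard [1, 6, 8], as is the treatment of an ancestral line as a random walk [11]. In the critical case I use the first-visit method from work on four-dimensional branching random walks by Le Gall and Lin [10] and Zhu [15]. The median-of-means estimate is from Alon, Matias and Szegedy [2]. Bousquet-Mélou and Chapuy [4] count embedded trees having a related kind of profile.

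## III Random structures and a simple decoder

### III.A The distribution of structures

Give each frame a probability $p_f>0$, with

$$\sum_f k_fp_f=1,\qquad p_0=1-\sum_fp_f\ \ge\ \tfrac12 .$$

Grow a tree by letting each node independently hold frame $f$ with probability $p_f$, or an atom with probability $p_0$. Name the atoms in uniformly random order. Call this distribution $P$, and let $P_N$ be $P$ conditioned on there being $N$ nodes. Only sizes $N$ that can occur are considered.

Requiring a mean of one child loses no generality, since other positive weights can be rescaled to this form without changing $P_N$ [8]. With a single frame, $P_N$ is uniform on the structures of size $N$. In general, structures with the same profile have the same probability. More than half of the nodes always hold atoms. The vectors are chosen independently of the structure, and a decoder may know them.

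### III.B Reassembling a structure from its profile

A profile can be regarded as a list of $N$ *pieces*, each a frame or an atom with an address. A piece holding frame $f$ at address $\alpha$ has a *socket* at address $\alpha+e_i$ for each $i\in f$, where $e_i$ is the $i$th unit vector. At each nonzero address there are as many sockets as pieces.

Matching pieces to sockets at every such address produces a structure with the given profile, and all structures with that profile arise in this way. *Random reassembly* chooses the matchings uniformly and independently.

### III.C Reading the profile from the trace

Let $n$ be odd. A *random unitary vector* has Fourier coefficient 1 at frequency zero, independent uniform phases at frequencies $1,\dots,(n-1)/2$, and their conjugates at the other frequencies.

**Proposition.** *Suppose a structure has $N$ nodes and at most $Q$ ordered pairs of nodes, equal or not, with the same address, where $Q$ is an integer. Let the roles, frames and atoms have independent random unitary vectors. For $0<\delta<1$ put $J=\lceil8\ln(N(N+F)/\delta)\rceil$. If $n>32QJ$, the profile can be computed from the trace with probability at least $1-\delta$, in time polynomial in $n$, $N$ and $F$.*

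*Proof.* At each frequency, Equation 1 is the value of a fixed polynomial $H$ at independent uniform phases. The coefficients of $H$ are the integers in the profile. Distinct monomials are orthonormal, so $\mathrm E|H|^2\le Q$. For a monomial $\mu$, the quantity $\mathrm{Re}(H\bar\mu)$ has the coefficient of $\mu$ as its mean and has variance at most $Q$.

By Chebyshev's inequality, its average over $16Q$ frequencies is less than $1/2$ from the coefficient with probability at least $3/4$. By Hoeffding's inequality, the median of $J$ disjoint such averages rounds to the wrong integer with probability at most $e^{-J/8}$.

Start at address zero, find the coefficient of each frame and each atom name $1,\dots,N$, and continue with the addresses of the sockets found. An error-free run makes at most $N(N+F)$ estimates, and which ones it makes depends only on the structure. A union bound finishes the proof. ∎

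## IV Which atoms belong together

### IV.A The threshold

Draw $T$ from $P_N$ and choose three distinct atoms $u,v,w$ uniformly at random. At most one pair of them lies in a substructure that excludes the third. The *grouping* is that pair, or "none" if there is no such pair.

Let $\varepsilon_N$ be the least probability of error of any rule that guesses the grouping from the profile and the three names. No decoder of the trace can have a smaller error, in any dimension and with any vectors. I write $\asymp$ for equality up to positive factors that depend only on the inventory and the $p_f$.

**Theorem 1.** *Fix an inventory with $R$ roles in which every frame has at least two roles, and fix probabilities as in Section III.A. For large $N$,*

$$\varepsilon_N\asymp\begin{cases}1,&R=2,3,4,\\ 1/\ln N,&R=5,\\ N^{-1/4},&R=6,\\ N^{-1/2}\ln N,&R=7,\\ N^{-1/2},&R\ge8.\end{cases}$$

*Reading the grouping from a random reassembly attains these orders.*

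The upper bounds are proved in Appendix B and the lower bounds in Appendix C.

These rates can be attained from the trace itself. Taking $Q=N^2$ and $\delta=1/N$ in the Proposition shows that random unitary vectors of dimension $O(N^2\ln N)$ suffice.

A much smaller dimension is enough to make the error vanish. Appendix A shows that for $R\ge4$ the expected number of pairs of nodes with the same address is $O(N)$. By Markov's inequality, for $R\ge5$ the error with random unitary vectors tends to zero whenever $n$ is odd and $n/(N\ln N)\to\infty$.

### IV.B Why five roles are needed

The following rough calculation locates the threshold. It is not part of the proof.

A typical atom has depth of order $\sqrt N$. Two independent paths of length $a$ use every role equally often with probability of order $a^{-(R-1)/2}$. Each of the roughly $\sqrt N$ ancestors of an atom has roughly $\sqrt N$ distant cousins at its own depth. The expected number of distant exchanges that would move the atom is therefore of order

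$$\sqrt N\cdot\sqrt N\cdot(\sqrt N)^{-(R-1)/2}=N^{(5-R)/4}.$$

For $R=5$ this expectation is of order one and does not decide the matter. However, coincident addresses come in clusters, because if one cousin shares an address with the path then its close relatives have a good chance of doing so too. The clusters have size of order $\ln N$, which leaves a probability of order $1/\ln N$ that there is one at all.

## V Recovering the entire structure

Exact recovery requires the inventory to grow with the structure. For frame-specific roles the trade-off can be found precisely.

**Theorem 2.** *Suppose there are $F$ frames, each with two roles of its own, and $p_f=1/(2F)$. As $N\to\infty$ through odd values, the greatest probability of recovering $T$ from its profile is*

$$\exp\left(-\frac{N}{16F^2}\right)+o(1),$$

*uniformly in $F\ge1$. If $N=O(F^2)$, then with probability tending to one, the only pairs of distinct nodes with the same address are the pairs of exchangeable grandchildren of knots.*

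The proof is in Appendix D. In this model, as long as exact recovery has an appreciable chance of success, Plate's example is the only ambiguity that is likely to occur.

## VI Discussion

Generic agent and object roles give $R=2$, and two frames with two specific roles each give $R=4$. Both inventories lose some of the overall organization of arbitrarily large random structures. Three such frames, the number in Plate's worked example, give $R=6$ and an error that falls as a power of $N$.

The lower bounds use only the fact that the trace is a function of the profile. They therefore hold for every commutative, associative, bilinear binding, including element-wise multiplication. They also hold when every frame is multiplied by the same scale factor. They do not cover nonlinear operations between levels, such as normalizing each frame to length exactly one.

The results are asymptotic, and I have not estimated the constants in Theorem 1. They also depend on the distribution of structures. Balanced trees, or trees from a grammar that strongly restricts the fillers of each role, may behave differently.

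## VII Conclusion

For the random structures considered here, commutativity affects detail and overall organization very differently. With equally likely two-role frames and frame-specific roles, reliable recovery of every detail needs a number of frames growing faster than $\sqrt N$. With a fixed inventory, the grouping of almost all triples of atoms can be recovered if there are five role vectors, and cannot be recovered if there are four.

## Appendix A. Counting marked nodes

In Appendices A to C, $d=R-1$ and $N$ is large. The positive constants $c$ and $C$ depend only on the inventory and the $p_f$, and may change from line to line.

### A.1 Two standard estimates

Put $q_i=\sum_{f\ni i}p_f$. These numbers are positive and sum to one. For $z\in\mathbb Z^R$ with coordinate sum $k\ge0$, let $\pi(z)$ be the probability that $k$ independent roles drawn from $q$ have counts $z$. The multinomial estimates that follow from Stirling's formula are

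$$\pi(z)\le C(1+k)^{-d/2},\tag{2}$$

and, for fixed $K$ and large $k$,

$$\pi(z)\ge c_Kk^{-d/2}\quad\text{if }\|z-kq\|\le K\sqrt k.\tag{3}$$

Let $\Phi_m(k)$ be the probability that $m\ge1$ independent trees drawn from $P$ have $k$ nodes in all. Let $S_k$ be a sum of $k$ independent copies of the number of children minus one. Dwass's formula [6] is $\Phi_m(k)=\frac mk\Pr(S_k=-m)$.

If $S_k=-m$, one of the two halves of the sum is at most $-m/2$. Apply Hoeffding's inequality to that half and the local limit theorem to the other. This gives

$$\Phi_m(k)\le Cmk^{-3/2}e^{-cm^2/k}.\tag{4}$$

Let $\eta$ be the greatest common divisor of the $k_f$. For fixed $K$ and large $k$, the local limit theorem also gives

$$\Phi_m(k)\ge c_Kmk^{-3/2}\quad\text{if }m\le K\sqrt k\text{ and }k\equiv m\pmod\eta.\tag{5}$$

In particular $\Phi_1(N)\asymp N^{-3/2}$. Writing $mk^{-3/2}=m^{-2}(m^2/k)^{3/2}$ in Inequality 4 and reducing $c$ shows that

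$$\max_{k\le N}\frac{\Phi_m(k)}{\Phi_1(N)}\le C\omega(L)\quad\text{if }m\ge L/2,\qquad\text{where }\omega(L)=N^{3/2}L^{-2}e^{-cL^2/N}.\tag{6}$$

### A.2 Skeletons

Mark at most five nodes. Their *skeleton* is the set of their proper ancestors, and $L$ denotes its size. The *shape* of the marking consists of the depths of the marked nodes and of their pairwise deepest common ancestors. It determines $L$. A skeleton node is a *fork* if the paths to the marked nodes leave it through more than one child. There are at most four forks.

To find the expected number of markings of a given shape under $P$, we sum over the frames on the skeleton and the roles that the paths take. At a node that is not a fork, the choice $(f,i)$ with $i\in f$ has weight $p_f$. These weights sum to one. Such nodes can therefore be treated as making independent random *free steps*, whose roles have distribution $q$.

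At a fork there are boundedly many choices, each of weight between $\min p_f$ and 1. There is at least one choice if the fork has two branches. All estimates below are uniform in these choices, so I fix them at the cost of a constant factor.

The children of skeleton nodes that are not themselves in the skeleton are the roots of $m$ independent *side trees*, whose unnamed versions have the distribution given by $P$. Since $m=1+\sum(k_f-1)$, with the sum taken over the skeleton,

$$L+1\le m\le RL+1,\qquad L+m\equiv1\pmod\eta.$$

Passing from $P$ to $P_N$ multiplies the weight of a skeleton by $\Phi_m(N-L)/\Phi_1(N)$. If three marked nodes are required to hold atoms, they no longer count as side trees, and the factor becomes

$$p_0^3\,\Phi_{m-3}(N-L-3)/\Phi_1(N).\tag{7}$$

The number of ordered triples of distinct atoms is always $\asymp N^3$. An expected number of triples is thus converted into a probability, up to constants, by multiplying by $N^{-3}$.

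### A.3 The number of coincident addresses

Mark two distinct nodes, each $a$ levels below their deepest common ancestor. The shape is determined by $a$ and $L$. By Inequality 2 the addresses agree with probability at most $Ca^{-d/2}$.

The factor $\Phi_m(N-L)$ vanishes unless $N-L\ge m>L$, so Inequality 4 bounds $\Phi_m(N-L)/\Phi_1(N)$ by $CLe^{-cL^2/N}$. For $d\ge3$, the expected number of ordered pairs with the same address is therefore at most

$$N+C\sum_{a\ge1}a^{-d/2}\sum_{L\ge1}Le^{-cL^2/N}=O(N).$$

## Appendix B. An upper bound for the error

There is nothing to prove for $R\le4$, so suppose $d\ge4$.

### B.1 Reduction to coincidences along three paths

Suppose the grouping is $\{u,v\}$, and put

$$s=|u\wedge w|,\qquad s'=|u\wedge v|,\qquad g=s'-s\ge1.$$

A *family* consists of a node of depth $s+1$ and its descendants. An address is *mixed* if nodes of two different families have it. Let Mix be the event that the grouping is $\{u,v\}$ and that some ancestor of $u$, $v$ or $w$, of depth greater than $s'$, has a mixed address.

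**Lemma 1.** *The error of random reassembly is at most $\Pr(\text{none})+3\Pr(\mathrm{Mix})$.*

*Proof.* By symmetry it is enough to consider the grouping $\{u,v\}$. Condition on this grouping and on $s$. Let $T'$ be the random reassembly.

Construct a second structure $T''$ as follows. Give each piece of depth greater than $s$ the family it has in $T$, and give its sockets the same family. Keep the matchings of $T$ at depths up to $s+1$. At each deeper address, choose uniformly among the matchings that respect families.

Then $(T'',u,v,w)$ has the same conditional distribution as $(T,u,v,w)$. To see this, change the matchings one depth at a time. With the contents of all shallower nodes fixed, a change permutes the subtrees among nodes with the same address and family. It is a uniformly chosen element of a group of bijections, each of which preserves probability, the grouping and $s$.

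The structures $T$ and $T''$ have the same mixed addresses. At an unmixed address every matching respects families. We can therefore construct $T'$ and $T''$ so that they use the same matching at every unmixed address of depth at least $s+2$.

Suppose Mix fails for $T''$, and let $s''\ge s+1$ be the depth of $u\wedge v$ in $T''$. Follow the three atoms towards the root. At depths greater than $s''$, every piece encountered has an unmixed address, and so has the same parent in $T'$ as in $T''$. Hence in $T'$ there is a piece of depth $s''$ that is above $u$ and $v$ but not above $w$. The grouping in $T'$ is then correct. ∎

There are only boundedly many triples with $L<6$. They contribute $O(N^{-3})$ and will be ignored. For $L\ge6$, at least $L/2$ side trees remain after any one is removed. By Inequality 6, for an event determined by the skeleton and at most one side tree, passing from $P$ to $P_N$ costs a factor of at most $C\omega(L)$.

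For each $L$ there are $O(L^3)$ shapes with grouping "none". For each $L$ and $g$ there are $O(L^3)$ shapes with grouping $\{u,v\}$. Since $N^{-3}\sum_LL^3\omega(L)\le CN^{-1/2}$,

$$\Pr(\text{none})\le CN^{-1/2},\qquad\Pr(\text{grouping }\{u,v\},\ g\le G)\le CGN^{-1/2}.\tag{8}$$

### B.2 Six or more roles

Fix a shape with grouping $\{u,v\}$ and work under $P$. Let $X$ be the path from the root to one of the three atoms, and let $X_t$ be its node at depth $t$. A *hit* at depth $t>s$ is a node $y$ with $\alpha(y)=\alpha(X_t)$ and $|y\wedge X_t|\le s$. Mix requires a hit at a depth greater than $s'$ for one of the three paths.

Index the side trees by a skeleton node and a role, allowing a side tree to be absent. Consider a side tree $\tau$ whose ancestral line leaves $X$ at depth $j\le s$. The expected number of its nodes at any given depth is at most one.

All but at most three of the steps of $X$ between depths $j$ and $t$ are free and are independent of $\tau$ and its ancestral line. By Inequality 2,

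$$\mathrm E(\text{number of hits in }\tau\text{ at depth }t)\le C(t-j)^{-d/2}.\tag{9}$$

The same bound, with $j=s$, applies to hits lying on the other two paths.

For each $j<s$ there are at most $R$ side trees. There are at most $2R(t-s)$ side trees with $j=s$ whose roots have depth at most $t$. The sum of all these bounds at depth $t$ is therefore at most

$$C(t-s)(t-s)^{-d/2}+C\sum_{j<s}(t-j)^{-d/2}\le C(t-s)^{1-d/2}.\tag{10}$$

For $d\ge5$, summing over $t>s'$ gives $Cg^{2-d/2}$. Take a union bound over the paths and side trees, and pass to $P_N$ in each term:

$$\Pr(\mathrm{Mix})\le CN^{-3}\sum_LL^3\omega(L)\sum_{g\le L}g^{2-d/2}=CN^{-3/2}\sum_LLe^{-cL^2/N}\sum_{g\le L}g^{2-d/2}.$$

This is $O(N^{-1/4})$ for $d=5$, $O(N^{-1/2}\ln N)$ for $d=6$, and $O(N^{-1/2})$ for $d\ge7$. With Lemma 1 and Inequality 8, this proves the upper bounds for $R\ge6$.

### B.3 Five roles

Now $d=4$. Let $D=4^I$ be the largest power of 4 not exceeding $N^{1/8}$, so that $I\asymp\ln N$.

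The next lemma supplies the clusters mentioned in Section IV.B. Take two independent sequences of $D$ free steps, and let $A_k$ and $B_k$ be the role counts of their first $k$ steps. Call $b$ *open* if the $b$th step $(f,i)$ of the second sequence does not use the largest role of $f$. In that case call this largest role $\rho(b)$. Define

$$\Gamma=\sum_{b\text{ open}}\ \sum_{k=0}^{b-1}\pi\big(B_b-A_k-e_{\rho(b)}\big).\tag{11}$$

**Lemma 2.** *There is a constant $\gamma>0$ such that $\Pr(\Gamma<\gamma I)\le C/I$.*

*Proof.* Put $\hat A_k=A_k-kq$ and $\hat B_k=B_k-kq$. Let $V_0=\|\hat A_1\|+\|\hat B_1\|$, and for $1\le i\le I$ let

$$U_i=2^{-i}\Big(\max_{k\le4^i}\|\hat A_k\|+\max_{k\le4^i}\|\hat B_k\|\Big),$$

$$V_i=2^{-i}\Big(\max_{4^{i-1}<k\le4^i}\|\hat A_k-\hat A_{4^{i-1}}\|+\max_{4^{i-1}<k\le4^i}\|\hat B_k-\hat B_{4^{i-1}}\|\Big).$$

The $V_i$ are independent, and $\mathrm EV_i^2\le C$ by Doob's inequality. Also $U_i\le\sum_{l\le i}2^{l-i}V_l$, so $\sum U_i\le2\sum V_i$. By Chebyshev's inequality there is a constant $K$ such that $\sum U_i\le KI$, except with probability $C/I$. When this holds, at most $I/4$ indices have $U_i>4K$.

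Each $b$ is open independently with probability $p_0\ge1/2$. By Chebyshev's inequality again, except with probability $C\sum_{i\ge I/2}4^{-i}\le C/I$, every interval $(4^i/2,4^i]$ with $I/2\le i\le I$ contains at least $4^i/8$ open values.

Outside these two exceptional events, at least $I/4$ indices $i\ge I/2$ have $U_i\le4K$. For such an $i$, take an open $b\in(4^i/2,4^i]$ and $0\le k<4^i/4$. The argument of $\pi$ in Equation 11 has coordinate sum $b-k-1\in[4^i/4,4^i]$. Its distance from $(b-k-1)q$ is at most $4K2^i+2$. By Inequality 3 the term is at least $c4^{-2i}$.

There are at least $4^{2i}/32$ such terms. Each of these indices thus contributes at least a constant to $\Gamma$, and different indices use different terms. ∎

By Inequality 8 we may assume $g\ge N^{1/4}\ge2D$, at a cost of $O(N^{-1/4})$. Fix a shape and a path $X$ as before. Call a hit of depth greater than $s'$ *old* if it lies in a side tree, at least $D$ levels below the root of that tree.

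At depth $t>s'$, hits that are not old lie on the other paths or in one of at most $3RD$ side trees. Their expected total number is at most

$$CD\sum_{t>s'}(t-s)^{-2}\le CD/g\le CN^{-1/8}.\tag{12}$$

Now fix a side tree $\tau$ whose ancestral line leaves $X$ at depth $j\le s$. Let

$$\sigma_\tau=\sum_t(t-j)^{-2},$$

where $t$ runs over the depths in $(s'-D,L]$ that are at least the depth of the root of $\tau$. I claim that

$$\Pr(\tau\text{ contains an old hit})\le C\sigma_\tau/I.\tag{13}$$

For an old hit $y$ at depth $t$, define $\Gamma(y)$ by Equation 11. The first sequence is the last $D$ steps leading to $X_t$, and the second is the last $D$ steps leading to $y$, both read backwards.

*Old hits with $\Gamma(y)<\gamma I$.* Sum over the possible $y$ as in Section A.2, so that the last $D$ steps to $y$ are free. Condition on the whole path to $y$ and on the last $D$ steps to $X_t$. At least $(t-j)/2-3$ free steps of $X$ between depths $j$ and $t-D$ remain. The conditional probability of a hit is therefore at most $C(t-j)^{-2}$.

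At most one of the last $D$ steps to $X_t$ is at a fork. Fixing its role multiplies the probability in Lemma 2 by at most $1/\min q_i$. Summing over $t$, the expected number of these old hits is at most $C\sigma_\tau/I$.

*The first old hit.* Order the words lexicographically, with ancestors first. Given the skeleton, both $\Gamma(y)$ and the event that $y$ is the first old hit in $\tau$ are determined by the contents of the nodes preceding $y$.

For each open $b$, the ancestor $b$ levels above $y$ has a child in role $\rho(b)$. That child and all its descendants come after $y$. Conditionally on the preceding nodes, these subtrees are disjoint, unconditioned branching processes.

The child has address $\alpha(y)-B_b+e_{\rho(b)}$, and $X_{t-k}$ has address $\alpha(y)-A_k$. Thus $\Gamma(y)$ is exactly the conditional expected number of hits in these subtrees at depths up to $t$. All such hits have depth greater than $s'-D$. Summing over the possible first old hits and using Inequality 9 gives

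$$\gamma I\,\Pr(\text{there is a first old hit }y\text{ and }\Gamma(y)\ge\gamma I)\le C\sigma_\tau.$$

The two cases together prove Inequality 13.

The calculation in Inequality 10 gives

$$\sum_\tau\sigma_\tau\le C\sum_{g/2\le t-s\le L}\frac1{t-s}\le C\ln(2L/g).$$

Also $\sum_{g\le L}\ln(2L/g)\le2L$. Using Inequalities 12 and 13, and again passing to $P_N$ one side tree at a time, we obtain

$$\Pr(\mathrm{Mix})\le CN^{-1/4}+C\Big(N^{-1/8}+\frac1I\Big)N^{-3}\sum_LL^4\omega(L)\le\frac C{\ln N},$$

because $N^{-3}\sum_LL^4\omega(L)=O(1)$. This proves the upper bound for $R=5$.

## Appendix C. A lower bound for the error

The method is to pair structures that have the same profile but different groupings. It is enough to consider deterministic rules.

### C.1 Switches

Let $\Lambda=\lceil\sqrt N\rceil$. Let $G$ be a power of two with $G_0\le G\le\Lambda$, where $G_0$ is a sufficiently large fixed power of two. In this appendix $s=|v\wedge w|$. Let $\Omega_G$ be the event that

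- $s\le\Lambda$,
- the depths of $u$, $v$ and $w$ lie in $(5\Lambda,6\Lambda]$, and
- $\max(|u\wedge v|,|u\wedge w|)$ lies in $(s+G,s+2G]$.

These events are disjoint for different $G$. On $\Omega_G$, one of $v$ and $w$ is grouped with $u$. Call it *near*, and call the other *far*.

A *switch* is a node $y$ with three properties:

- its depth $t$ lies in $(s+3G,s+4G]$,
- it has the same address as the ancestor $x$ of $u$ at depth $t$, and
- $|y\wedge\text{far}|$ lies in $(s+G,s+2G]$.

Let $Z$ be the number of switches, with $Z=0$ outside $\Omega_G$.

Exchange the subtrees at $x$ and $y$. Neither contains $v$ or $w$. The resulting marked structure belongs to $\Omega_G$, with near and far interchanged, and $x$ is a switch that undoes the exchange. The two marked structures have the same probability, profile and names, but different groupings. Any rule is wrong on at least one of them.

The exchange is an involution on pairs consisting of a marked structure and a switch. Hence $\mathrm E(Z\,1_{\text{error}})\ge\frac12\mathrm EZ$. By the Cauchy–Schwarz inequality,

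$$\Pr(\text{error and }\Omega_G)\ge\frac{(\mathrm EZ)^2}{4\,\mathrm E(Z^2)}.\tag{14}$$

### C.2 The mean and second moment

Mark $u,v,w,y$. There are $\asymp\Lambda^4$ choices for $s$ and the depths of the three atoms. There are $\asymp G^3$ choices for $t$ and the depths of the other two forks. All three forks have two branches.

In every case $L\asymp m\asymp\sqrt N$. The congruence in Inequality 5 holds because $N\equiv1\equiv L+m\pmod\eta$. So the factor in Expression 7 is $\asymp\sqrt N$.

Below depth $s$, the paths to $x$ and $y$ each make $t-s-2\asymp G$ free steps. The addresses agree when the counts of these independent steps differ by a specified bounded vector with coordinate sum zero. Inequality 2 bounds this probability by $CG^{-d/2}$. Applying Inequality 3 to the $\asymp G^{d/2}$ count vectors within $\sqrt G$ of the mean gives a lower bound of the same order. Therefore

$$\mathrm EZ\asymp N^{-3}\cdot\Lambda^4G^3\cdot\sqrt N\cdot G^{-d/2}\asymp N^{-1/2}G^{3-d/2}.\tag{15}$$

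For the second moment, mark another switch $y'$, of depth $t'$. At the cost of a factor of two we may assume $t'\ge t$. Let $j$ be the depth of the last ancestor of $y'$ that lies on the paths to $u,v,w,y$. This ancestor is on the path to $y$, or on the path to the far atom at depth at most $s+2G$. In both cases $j\le t$, and for each $j$ there are at most two possibilities.

Put $a=t'-j$, so that $0\le a\le3G$. For each $a$ there are at most $a+1$ pairs $(j,t')$ with $j\le t\le t'$. All but at most one of the last $a$ steps to $y'$ are free and independent of the other paths. The conditional probability that $y'$ has the required address is therefore at most $C(1+a)^{-d/2}$. The case $a=0$ accounts for $y'=y$.

The factor in Expression 7 is still $O(\sqrt N)$. Hence

$$\mathrm E(Z^2)\le C\beta(G)\,\mathrm EZ,\qquad\beta(G)=\sum_{a=1}^Ga^{1-d/2}.\tag{16}$$

### C.3 Summing over scales

Combining (14), (15) and (16) gives

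$$\varepsilon_N\ge cN^{-1/2}\sum_G\frac{G^{3-d/2}}{\beta(G)},$$

where $G$ runs over the powers of two between $G_0$ and $\Lambda$. Table C.1 evaluates this bound and completes the proof of Theorem 1.

| $R$ | $\beta(G)$ | Term of the sum | Terms used | Lower bound |
|---|---|---|---|---|
| $2,3,4$ | $G^{2-d/2}$ | $G$ | largest $G$ | $1$ |
| $5$ | $\ln G$ | $G/\ln G$ | largest $G$ | $1/\ln N$ |
| $6$ | $1$ | $G^{1/2}$ | largest $G$ | $N^{-1/4}$ |
| $7$ | $1$ | $1$ | all | $N^{-1/2}\ln N$ |
| $\ge8$ | $1$ | $G^{3-d/2}$ | $G_0$ | $N^{-1/2}$ |

Table C.1: Orders of magnitude in the lower bound.

## Appendix D. The probability of exact recovery

In the setting of Theorem 2 all structures of size $N$ are equally likely. The greatest probability of success is therefore $\mathrm E(1/\nu)$, where $\nu$ is the number of structures with the same profile as $T$.

Let $S(\alpha)$ be the number of nodes with address $\alpha$. Let $N_f(\alpha)$ be the number of these that hold frame $f$, and $S_i(\alpha)$ the number whose last role is $i$. There are $\prod S(\alpha)!$ systems of matchings in Section III.B, and each structure arises from $\prod N_f(\alpha)!$ of them.

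If role $i$ belongs to $f$, then $S_i(\alpha)=N_f(\alpha-e_i)$. Thus $\prod_{\alpha,i}S_i(\alpha)!=\prod_{\alpha,f}(N_f(\alpha)!)^2$, and

$$\prod_{\alpha\ne0}\frac{S(\alpha)!}{\prod_iS_i(\alpha)!}\ \le\ \nu=\frac{\prod_\alpha S(\alpha)!}{\prod_{\alpha,f}N_f(\alpha)!}\ \le\ \prod_\alpha S(\alpha)!.\tag{17}$$

Let $\kappa$ be the number of knots. A knot $x$ with roles $i,i'$ gives two nodes, $xii'$ and $xi'i$, with the same address and different last roles. Different knots give disjoint pairs.

The left side of (17) counts the rearrangements of last roles within addresses. Exchanging within these pairs gives $2^\kappa$ different rearrangements, so $\nu\ge2^\kappa$. If there are no other coincidences of address, the right side shows that $\nu=2^\kappa$.

The structure can be generated by choosing a uniform binary tree and then assigning frames independently and uniformly. Let $M$ be the number of nodes whose two children both hold frames. Revealing the frames from the root downwards shows that, given the tree, $\kappa$ is binomial with parameters $M$ and $F^{-2}$.

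The frame nodes form a branching process with $\mathrm{Binomial}(2,\frac12)$ offspring, conditioned to have $(N-1)/2$ nodes. By the cycle lemma [8], the multiset of their offspring numbers is that of $(N-1)/2$ independent draws conditioned to sum to $(N-3)/2$. This condition has probability of order $N^{-1/2}$. Hoeffding's inequality therefore gives $M/N\to1/8$ in probability.

To prove uniformity in $F$, it is enough to consider sequences along which $N/F^2\to\lambda\in[0,\infty]$. Along such a sequence,

$$\mathrm E\,2^{-\kappa}=\mathrm E\Big(1-\frac1{2F^2}\Big)^M\longrightarrow e^{-\lambda/16}.$$

Since $\nu\ge2^\kappa$, this settles the case $\lambda=\infty$. It remains to show that when $N=O(F^2)$, other coincidences have probability tending to zero.

Fix the tree, and take two nodes $x,y$, each $a$ levels below $z=x\wedge y$. If $a=1$ their addresses differ. If $a=2$ their addresses agree only when they are the exchangeable grandchildren of a knot at $z$.

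Suppose $a\ge3$. The two paths leave $z$ through different roles of its frame. For the addresses to agree, one of the $a-1$ nodes strictly between $z$ and $x$ must hold that same frame. This has probability at most $(a-1)/F$.

In addition, the nodes strictly between $z$ and $y$ must hold the same multiset of frames as those strictly between $z$ and $x$. Condition on all frames except those at $b=\min(a-1,5)$ of the nodes between $z$ and $y$. The probability of this second requirement is then at most $b!/F^b$.

There are $O(N)$ pairs with $3\le a\le5$, each coinciding with probability $O(F^{-3})$. There are at most $N^2$ pairs with $a\ge6$, each coinciding with probability $O(F^{-5})$. The expected number of other coincidences is

$$O(NF^{-3}+N^2F^{-5})=O(1/F),$$

which tends to zero. This completes the proof of Theorem 2.
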